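# Minimax rates in the high-dimensional semiparametric Poisson mixed model for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taavoni and Arashi (2019) give the squared-error rates $p/n$ and $n^{-2r/(2r+1)}$ for the fixed effects and the $r$-smooth trend of a generalized semiparametric mixed model. We determine how far these rates can be improved in the design of their simulations: Poisson counts, a random intercept, a fixed number $m\ge2$ of visits, and independent uniform covariates and times. The coefficients lie in an $\ell_1$ ball, and the trend is estimated up to a constant. For $p^2\le n$ and every intercept density with finite Fisher information, the minimax rates are obtained by replacing $n$ with an explicit effective sample size $n^*$. The upper and lower bounds agree up to constants and a constant factor in the number of subjects. The usual rates are optimal exactly when the counts have finite mean. Under further regularity and growth conditions, which allow $p\gg n$, the rate for $s$-sparse coefficients is $s\log(ep/s)/n^*$.

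*Keywords:* Heavy tails, High dimension, Longitudinal data, Minimax lower bound, Mixed effects.

## 1. Introduction

Repeated counts are commonly described by Poisson regression with a subject-specific intercept. Adding a smooth time trend gives a generalized semiparametric mixed model (GSMM). Taavoni and Arashi (2019) study penalized estimating equations for the GSMM with $n$ subjects and $p$ covariates. For $p^2=o(n)$, their Theorem 2 states squared errors of order $p/n$ for the coefficients and $n^{-2r/(2r+1)}$ for the trend. Their model allows a general random-effects distribution, and heavy-tailed choices are well established for counts; see Gaver and O'Muircheartaigh (1987) and Pia and Vanhatalo (2026).

Optimality in partially linear models is well understood when each observation carries finite information. Chen (1988) obtained the parametric rate for the linear part. Wang, Brown and Cai (2011) estimated each component as well as if the other were known. Cheng, Zhou and Huang (2014) derived efficient estimators for longitudinal marginal models. Yu, Levine and Cheng (2019) gave high-dimensional minimax bounds, in which the linear part keeps the usual sparse rate. For infinite information, Sarantsev (2026) showed that weighted least squares with observed heavy-tailed weights can beat the root-$n$ rate in a parametric model. At the noiseless extreme, the errors $n^{-r}$ for approximation and $n^{-r-1/2}$ for randomized integration are classical; see Krieg (2019). To our knowledge, minimax rates have not been obtained when one latent variable governs both the level and the precision of a subject's observations and the information may be infinite.

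In this paper we find these rates for the Poisson random-intercept GSMM with a uniform design. A subject with a large intercept measures within-subject contrasts almost exactly, but this precision is useful only as far as the other unknowns can be resolved. One equation balances the two effects and defines $n^*$. With heavy tails, the smoothness of the trend can determine the rate for the coefficients, even though covariates and times are independent.

The main step is the lower bound, which cannot be proved by revealing the random effects (Section 4.2). We show that the most precise subjects and their clusters of visit times form a forest. Along this forest, the intercepts and the trend together cancel a change in a coefficient exactly.

Section 2 describes the model and the ingredients of the estimator. Section 3 gives the algorithm and the theorems. Examples follow in Section 4 and concluding remarks in Section 5. The lemmas and proofs are in the Supplementary Materials at the end.

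## 2. Semiparametric Poisson Mixed Model

### 2.1. Model specification

Fix integers $m\ge2$ and $r\ge1$, a constant $M>0$, and a distribution $G$ on $\mathbb R$. Given the covariates, times and intercepts, the responses are independent with

$$
y_{ij}\sim\mathrm{Pois}(\mu_{ij}),\qquad \log\mu_{ij}=X_{ij}^\top\beta+f(t_{ij})+u_i,\qquad i\le n,\ j\le m. \tag{1}
$$

The coordinates $x_{ijv}$, $v\le p$, of $X_{ij}$ are uniform on $[-1,1]$. The times are uniform on $[0,1]$, and the unobserved $u_i$ have law $G$. All of these variables are independent. For $1\le s\le p$, the parameter sets are

$$
\mathcal B=\{\beta:\|\beta\|_1\le M,\ \|\beta\|_0\le s\},\qquad
\mathcal F=\Big\{f\in W^r_\infty[0,1]:\max_{0\le j\le r}\|f^{(j)}\|_\infty\le M\Big\}.
$$

Put $L=\log(ep/s)$ and $d=sL$, so that $d=p$ when $s=p$. A constant can be moved between $f$ and $u_i$, so we measure the trend by $|f|_*=\inf_{z\in\mathbb R}\|f-z\|_{L^2[0,1]}$.

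For $A>0$ with $Ad<n$, define $\pi$, the unique root $\tau_A$, and the *effective sample size* $n_A^*$ by

$$
\pi(\tau)=\mathbb E\frac{e^u}{\tau+e^u},\qquad
n\pi(\tau_A)=A\big(d+\tau_A^{1/(2r)}\big),\qquad
n_A^*=n\tau_A\pi(\tau_A). \tag{2}
$$

Write $n^*=n_1^*$. Changing $A$ amounts to rescaling the number of subjects, because $n_A^*(n)=A\,n^*(n/A)$.

The function $\pi$ decreases to zero, while $\tau\pi(\tau)$ increases to $\mathbb Ee^u\in(0,\infty]$. Hence, for fixed $A$, $d=o(n)$ and large $n$,

$$
\tau_A\to\infty,\qquad n_A^*/n\to\mathbb Ee^u,\qquad
cn\le n_A^*\le C\{n\pi(\tau_A)\}^{2r+1}\le Cn^{2r+1}. \tag{3}
$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n,p,s,\beta$ or $f$.

### 2.2. Estimation procedure

Only the first two visits are used. Write $V=(X,t)$, $g(V)=X^\top\beta+f(t)$ and $\Delta_ih=h(V_{i1})-h(V_{i2})$. For a tuning parameter $\tau\ge1$, put $S_i=y_{i1}+y_{i2}$ and $w_i=S_i/(\tau+S_i)$. Let $\mathcal V_K$ be the piecewise polynomials of degree less than $r$ on $K$ equal cells of $[0,1]$.

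The *pilot* $\tilde\beta$ is the linear part of a minimizer of

$$
\sum_i\frac{S_i\log(1+e^{\Delta_ih})-y_{i1}\Delta_ih}{\tau+S_i} \tag{4}
$$

over $h=X^\top b+\phi(t)$ with $b\in\mathcal B$, $\phi\in\mathcal V_K$ and $\|\phi\|_\infty\le2M$. This is the conditional likelihood criterion of Hausman, Hall and Griliches (1984), with each subject's weight capped.

Let $Q_h$ be the probability law with density proportional to $e^h$ relative to the law of $V$. Under $Q_g$, the coordinate $x_v$ has mean $\psi(\beta_v)$, where $\psi(z)=\coth z-1/z$ and $\psi(0)=0$. The time has density $F_f=e^f/\int e^f$.

Given a current fit $\tilde g=X^\top\tilde\beta+\tilde f$ and a fresh batch of subjects, we estimate the mean $Q_g\phi$ by

$$
\hat Q\phi=Q_{\tilde g}\phi+\frac{\sum_iR_i\{\phi(V_{i1})-Q_{\tilde g}\phi\}}{\sum_iW_i},\qquad
R_i=\frac{y_{i1}-y_{i2}e^{\Delta_i\tilde g}}{\tau+y_{i2}},\quad W_i=\frac{y_{i1}}{\tau+y_{i2}}. \tag{5}
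$$

A ratio with zero denominator is set to zero. The *trend update at resolution $K$* is a minimizer $f^+\in\mathcal F$ of $\|F_{f^+}-\sum_l(\hat Q\phi_l)\phi_l\|_2$, where $(\phi_l)$ is the orthonormal piecewise Legendre basis of $\mathcal V_K$.

## 3. Minimax Estimation in the GSMM

### 3.1. Multilevel algorithm

Form four disjoint groups of $\lfloor n/4\rfloor$ subjects, one for each step.

1. Choose $\tau$ as in Section 3.2.
2. Compute the pilot (4) with $K=\lceil\tau^{1/(2r)}\rceil$.
3. Let $2^J\le\tau^{1/(2r)}<2^{J+1}$ and start from $\tilde f=0$. For $j=0,\dots,J$, update the trend at resolution $2^j$ on a fresh batch of $\lfloor2^{j-J}n/10\rfloor$ subjects.
4. Obtain $\hat f$ by one update at resolution $\lceil\{\tau(d+\tau^{1/(2r)})\}^{1/(2r+1)}\rceil$. To obtain $\hat\beta$, put $B=\lceil L\rceil+1$ and split the last group into $2B-1$ equal batches, keeping the fit from Step 3. Let $\hat\psi_v$ be the median of the batch estimates $\hat Qx_v$, clipped to $[-1,1]$. Minimize $\sum_v\{\psi(b_v)-\hat\psi_v\}^2$ over $b\in\mathcal B$.

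Step 3 adapts the multilevel Monte Carlo scheme of Krieg (2019), which refines one of Wasilkowski and Woźniakowski. Step 4 uses the standard median-of-means device.

### 3.2. Choice of the regularization parameter

Let $\hat N(\tau)=\sum_iw_i$, summed over the first group. By (6) below, there are constants $\gamma_1,\gamma_2>0$, depending only on $M$, such that

$$
\gamma_1n\pi(\tau)\le\mathbb E\hat N(\tau)\le\gamma_2n\pi(\tau)\qquad(\tau\ge1).
$$

We take the root in $[1,\infty)$ of $\hat N(\tau)=2\gamma_2A_0(d+\tau^{1/(2r)})$, or $\tau=1$ if there is none. Here $A_0=A_0(r,M)$ is a large constant. The procedure does not use $G$.

### 3.3. Asymptotic properties

The lower bounds use the following conditions.

- **(A.1)** $G$ has an absolutely continuous density $f_u$ with $I=\int(f_u')^2/f_u<\infty$.
- **(A.2)** $\mathrm{KL}\{f_u(\cdot+z)\,\|\,f_u\}\le Cz^2$ for all real $z$.
- **(A.3)** $\pi$ is regularly varying at infinity.

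Gaussian, Laplace, logistic and Student distributions satisfy all three. Below, suprema are over $\mathcal B\times\mathcal F$ in model (1), and $n$ is sufficiently large.

**Theorem 1.** (Attainable rates). *Let $G$ be arbitrary and $d=o(n)$. There are constants $A$ and $C$, depending only on $r$ and $M$, such that*

$$
\sup\mathbb E\|\hat\beta-\beta\|^2\le\frac{Cd}{n_A^*},\qquad
\sup\mathbb E|\hat f-f|_*^2\le C(n_A^*)^{-2r/(2r+1)}.
$$

**Theorem 2.** (Lower bounds). *Assume (A.1), $s=p$ and $p^2\le n$. There are $a=a(m,r)>0$ and $c>0$ such that all estimators, including those that know $G$, satisfy*

$$
\sup\mathbb P\Big(\|\hat\beta-\beta\|^2\ge\frac{cp}{n_a^*}\Big)\ge c,\qquad
\sup\mathbb P\Big(|\hat f-f|_*^2\ge c(n_a^*)^{-2r/(2r+1)}\Big)\ge c.
$$

**Theorem 3.** (Sparse coefficients). *Assume (A.1)–(A.3), $s^2\log(ep/s)\le n$ and $\log p\le n^{1/(6r+3)}$. Then*

$$
\inf_{\hat\beta}\sup\mathbb E\|\hat\beta-\beta\|^2\asymp\frac{s\log(ep/s)}{n^*}.
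$$

Theorems 1 and 2, together with (3) and Lemma 1 below, give the following.

**Corollary.** *Under the assumptions of Theorem 2:*

*(i) Each of the rates $p/n$ and $n^{-2r/(2r+1)}$ is minimax if and only if $\mathbb Ee^u<\infty$.*

*(ii) The minimax risks are never of smaller order than $pn^{-2r-1}$ and $n^{-2r}$.*

*(iii) If $p=O(n^{1/(2r+1)})$ or (A.3) holds, they are of exact order $p/n^*$ and $(n^*)^{-2r/(2r+1)}$.*

## 4. Examples

### 4.1. Common random-effects distributions

Let $\Lambda$ be the logistic function. Then $\pi(\tau)=\int\mathbb P(u>z+\log\tau)\Lambda'(z)\,dz$. Solving (2) for $d=O(n^{3/5})$, a range that covers Theorems 2 and 3, gives the following orders.

| Intercept distribution | $\pi(\tau)$ | $n^*$ |
|---|---|---|
| $\mathbb Ee^u<\infty$, e.g. Gaussian | $\tau^{-1}$ | $n$ |
| $\mathbb P(u>z)\sim ce^{-z}$ | $\tau^{-1}\log\tau$ | $n\log n$ |
| $\mathbb P(u>z)\sim ce^{-\kappa z}$, $0<\kappa<1$ | $\tau^{-\kappa}$ | $\min\{n^{(2r+1)/(2r\kappa+1)},\ d(n/d)^{1/\kappa}\}$ |
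| Student with $\nu$ degrees of freedom | $(\log\tau)^{-\nu}$ | $\{n/(\log n)^\nu\}^{2r+1}$ |

For instance, take $r=2$ and a Laplace intercept with $\kappa=1/2$. The minimax squared error for $\beta$ is of order $\max\{dn^{-5/3},(d/n)^2\}$, with a transition at $d\asymp n^{1/3}$. When $s\ge n^{1/3}$, not knowing the support costs a factor $L^2$ instead of the usual $L$. For fixed $p$, the squared error for the trend is $n^{-4/3}$ instead of $n^{-4/5}$.

### 4.2. The roles of the trend and the intercepts

Take $p=r=1$ and a Laplace intercept with $\kappa<1/4$. The minimax squared error for $\beta$ is $n^{-3/(2\kappa+1)}$. Revealing either nuisance component allows a strictly faster rate.

If $f$ is known, the difference of the two log-counts of the subject with the largest $S_i$ gives squared error $O_p(n^{-1/\kappa})$.

If the $u_i$ are known, keep the $k\asymp n^{1/(4\kappa+1)}$ subjects with the largest intercepts. Their two closest first visits are $O_p(k^{-2})$ apart. Each of these two log-counts has noise $O_p\{(k/n)^{1/(2\kappa)}\}=O_p(k^{-2})$. Differencing $\log y-u$ over the pair gives squared error $O_p(n^{-4/(4\kappa+1)})$. Thus Theorem 2 would be false for observed offsets.

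## 5. Conclusions

In model (1), the possible improvement on the usual rates is governed by equation (2). There is none for counts with finite mean. For Student intercepts and fixed $p$, the coefficients can be estimated with error $n^{-r-1/2}$ up to logarithms, and no density with finite Fisher information permits a better power of $n$.

The estimator uses the known, independent design and the values of $r,M,s$. For $s<p$ it involves a search over subsets. Random slopes, dependent designs and the sharp rate for the trend under sparsity are not treated here.

## Supplementary Materials

### S.1. Stability of the effective sample size

**Lemma 1.** *Suppose that $d=O(n^{1/(2r+1)})$, or that (A.3) holds and $d=O(n^{3/5})$. Then $n_a^*\asymp n_A^*$ for fixed $0<a<A$.*

*Proof.* Monotonicity gives $n_A^*\le n_a^*\le(\tau_a/\tau_A)n_A^*$, so it suffices to bound $\tau_a/\tau_A$. If $d\le C\tau_A^{1/(2r)}$, this follows from

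$$
a\tau_a^{1/(2r)}\le n\pi(\tau_a)\le n\pi(\tau_A)\le C\tau_A^{1/(2r)}.
$$

That condition holds when $d=O(n^{1/(2r+1)})$, because $\tau_A(d+\tau_A^{1/(2r)})\ge cn$ forces $\tau_A\ge cn^{2r/(2r+1)}$. It also holds when $\pi$ is slowly varying, because $\tau_A\le Cn^{2r}$ gives $n\pi(\tau_A)=n^{1-o(1)}\gg d$.

If $\pi$ has a negative index, the inequality $\pi(\tau_a)/\pi(\tau_A)\ge a/A$ bounds $\tau_a/\tau_A$. ∎

### S.2. Proof of Theorem 1

Constants in this section depend only on $r$ and $M$. For $Y\sim\mathrm{Pois}(\mu)$ and $\tau\ge1$,

$$
\frac{\mu}{2(\tau+\mu)}\le\mathbb E\frac{Y}{\tau+Y}\le\frac{\mu}{\tau+\mu},\quad
\mathbb E\frac1{(\tau+Y)^2}\le\frac C{(\tau+\mu)^2},\quad
\mathbb E\frac{(Y-\mu)^2}{(\tau+Y)^2}\le\frac{C\mu}{(\tau+\mu)^2}. \tag{6}
$$

The first pair follows from Jensen's inequality and $\mathbb E\{Y/(\tau+Y)\}=\mu\,\mathbb E(\tau+1+Y)^{-1}$. For the others, split at $Y=\mu/2$ and use $\mathbb P(Y<\mu/2)\le e^{-\mu/8}$ and $\tau+\mu\le\tau(1+\mu)$.

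Since $|g|\le2M$, (6) gives $\mathbb E(w_i\mid V_{i1},V_{i2})\asymp\pi$, where $\pi=\pi(\tau)$. Until the last step, fix $\tau\ge1$ with

$$
N:=n\pi\ge A_0(d+\tau^{1/(2r)}). \tag{7}
$$

Then $\tau\le N^{2r}$, so $e^{-cN}\le C/(\tau N)$.

**Lemma 2.** *If $A_0$ is large enough, then $\mathbb E\|\tilde\beta-\beta\|^2\le C/\tau$.*

*Proof.* Let $g^\circ$ be $g$ with $f$ replaced by its piecewise Taylor polynomial in $\mathcal V_K$. It is admissible in (4), and $\|g-g^\circ\|_\infty^2\le C/\tau$. Let $\tilde h$ be the minimizer and $\delta_i=\Delta_i(\tilde h-g^\circ)$. Strong convexity of $\log(1+e^z)$ on bounded intervals gives

$$
c\sum_iw_i\delta_i^2\le\sum_i\sqrt{w_i}\,\delta_i\varepsilon_i+C\tau^{-1/2}\sum_iw_i|\delta_i|,\qquad
\varepsilon_i=\frac{y_{i1}-S_i\Lambda(\Delta_ig)}{\sqrt{S_i(\tau+S_i)}}.
$$

Given the design and the totals, $y_{i1}\sim\mathrm{Bin}(S_i,\Lambda(\Delta_ig))$. The $\varepsilon_i$ are therefore independent, centered and sub-Gaussian with variance proxy $1/(4\tau)$.

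Under the same conditioning, the vector $(\sqrt{w_i}\delta_i)$ lies in one of $\binom ps\le e^d$ fixed subspaces of dimension at most $2s+rK$. Taking a $1/2$-net of each unit sphere shows that the largest squared projection of $\varepsilon$ has mean at most $C(d+K)/\tau$. Cauchy–Schwarz now yields

$$
\mathbb E\sum_iw_i\delta_i^2\le C(d+K+N)/\tau\le CN/\tau. \tag{8}
$$

Consider the events $U=\{|\Delta(X^\top b+\phi)|\ge1/2\}$, where $\phi\in\mathcal V_K$ and $b$ is a $2s$-sparse unit vector. The variable $\Delta X^\top b$ is symmetric and independent of the times. It has variance $2/3$ and kurtosis at most $3$. The Paley–Zygmund inequality gives $\mathbb P(U)\ge1/16$, so $\mathbb Ew_i1_U\ge c\pi$.

These events form a union of at most $e^{2d}$ classes of VC dimension $O(s+K)$. By Sauer's lemma the union has VC dimension $O(d+K)$. The VC maximal inequality with envelope $w_i$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives

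$$
\mathbb EZ\le C\sqrt{(d+K)N},\qquad Z=\sup_U\Big|\sum_i(w_i1_U-\mathbb Ew_i1_U)\Big|.
$$

The summands are bounded by one and have total variance at most $CN$. By Talagrand's inequality (Bousquet, 2002), $Z\le2\mathbb EZ+C(\sqrt{Nz}+z)$ with probability at least $1-e^{-z}$.

For large $A_0$ it follows that $\inf_U\sum_iw_i1_U\ge cN$ with probability at least $1-e^{-cN}$. On this event, homogeneity gives $\sum_iw_i\delta_i^2\ge cN\|\tilde\beta-\beta\|^2$. Combine this with (8) and the boundedness of $\mathcal B$. ∎

**Lemma 3.** *Fix $(\tilde\beta,\tilde f)\in\mathcal B\times\mathcal F$ and put $D^2=\|\tilde\beta-\beta\|^2+|\tilde f-f|_*^2$. For a batch of size $n'$, put $N'=n'\pi$. There is an event $\Omega$ of probability at least $1-e^{-cN'}$ such that, whenever $\sum_l\phi_l^2\le H$ pointwise,*

$$
\mathbb E\,1_\Omega\sum_l(\hat Q\phi_l-Q_g\phi_l)^2\le\frac{CH}{N'}\Big(\frac1\tau+D^2\Big).
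$$

*Proof.* Put $\bar\phi=\phi-Q_{\tilde g}\phi$. The variable $V_{i1}$ is independent of $(u_i,V_{i2},y_{i2})$, and $\mathbb E\{e^{\tilde g(V)}\bar\phi(V)\}=0$. Hence $\mathbb ER_i\bar\phi(V_{i1})=\mathbb EW_i\cdot Q_g\bar\phi$. The numerator in

$$
\hat Q\phi-Q_g\phi=\frac{\sum_i\{R_i\bar\phi(V_{i1})-W_iQ_g\bar\phi\}}{\sum_iW_i}
$$

is thus a sum of independent centered terms.

Jensen's inequality and (6) give $\mathbb EW_i\ge c\pi$ and $\mathbb EW_i^2\le C\pi$. Let $\Omega=\{\sum_iW_i\ge n'\mathbb EW_1/2\}$. Since $W_i\ge0$,

$$
\mathbb P(\Omega^c)\le\exp\{-n'(\mathbb EW_1)^2/(8\mathbb EW_1^2)\}\le e^{-cN'}.
$$

The numerator of $R_i$ equals $(y_{i1}-\mu_{i1})-(y_{i2}-\mu_{i2})e^{\Delta_i\tilde g}+\mu_{i1}\{1-e^{\Delta_i(\tilde g-g)}\}$. By (6),

$$
\mathbb ER_i^2\le C\,\mathbb E\frac{e^{u_i}+e^{2u_i}\{\Delta_i(\tilde g-g)\}^2}{(\tau+e^{u_i})^2}\le C\pi(\tau^{-1}+D^2).
$$

Finally, $\sum_l\bar\phi_l^2\le4H$ and $\sum_l(Q_g\bar\phi_l)^2\le H\|Q_g-Q_{\tilde g}\|_1^2\le CHD^2$. Summing the variances proves the claim. ∎

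*The trend.* The Legendre basis satisfies $\sum_l\phi_l^2\le r^2K$, and $\mathcal V_K$ approximates $F_f$ within $CK^{-r}$. The densities $F_h$, $h\in\mathcal F$, are bounded below, so $|h-f|_*\le C\|F_h-F_f\|_2$. By Lemma 3, one update satisfies

$$
\mathbb E|f^+-f|_*^2\le C_0\Big\{\frac K{N'}\Big(\frac1\tau+D^2\Big)+K^{-2r}+e^{-cN'}\Big\}. \tag{9}
$$

At level $j$ of Step 3, $N'\ge A_02^j/20$ provided $A_0\ge20$. Also $1/\tau\le4^{-rj}$. By Lemma 2 and (9), the mean squared errors $e_j$ of the successive trends obey

$$
e_j\le(20C_0/A_0)e_{j-1}+C4^{-rj}.
$$

Choose $A_0$ so that $20C_0/A_0\le4^{-r}/2$. Induction gives $e_J\le C4^{-rJ}\le C/\tau$. The fit entering Step 4 therefore has $\mathbb ED^2\le C/\tau$. If the final resolution is of order $(\tau N)^{1/(2r+1)}$, then (9) gives

$$
\mathbb E|\hat f-f|_*^2\le C(\tau N)^{-2r/(2r+1)}. \tag{10}
$$

*The coefficients.* Condition on the fit from Step 3. Put $\sigma^2=CB(\tau^{-1}+D^2)/N$ and $E_v=\hat\psi_v-\psi(\beta_v)$. By Lemma 3, a batch has squared error above $z$ with probability at most $\sigma^2/z+e^{-cN/B}$. The median fails only if $B$ batches do, so

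$$
\mathbb P(E_v^2>z)\le(8\sigma^2/z)^B+8^Be^{-cN}.
$$

Integrate over $z>8e\sigma^2$ and use $E_v^2\le4$. The sum of the $2s$ largest $E_v^2$ then has mean at most

$$
16es\sigma^2+8p\sigma^2e^{-L}+4p\,8^Be^{-cN}\le Cs\sigma^2+Ce^{-cN/2}.
$$

The last step uses $\log p+B\le Cd\le CN/A_0$. The minimization in Step 4 bounds $\|\psi(\hat\beta)-\psi(\beta)\|^2$ by four times that sum. Since $\psi'\ge c$ on $[-M,M]$,

$$
\mathbb E\|\hat\beta-\beta\|^2\le Cd/(\tau N). \tag{11}
$$

*The tuning parameter.* Put $A=4\gamma_2A_0/\gamma_1$. At $\tau_A$, the mean of $\hat N$ is at least twice the threshold in Section 3.2. At $\tau_{A_0}$ it is at most half of the threshold. Chernoff's inequality and monotonicity place the selected $\tau$ in $[\tau_A,\tau_{A_0}]$, except with probability at most $2e^{-cn\pi(\tau_A)}\le C/n_A^*$.

On this interval, (7) holds, $N\le A(d+\tau^{1/(2r)})$ and $\tau N\ge n_A^*$. In particular, the final resolution has the required order. The losses are bounded and the groups are independent, so (10) and (11) prove the theorem. ∎

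### S.3. Exact cancellation along a forest

Fix a smooth $\varphi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{l\in\mathbb Z}\varphi(\cdot-l)=1$. Define

$$
f_\theta(t)=\sqrt K\sum_{l=0}^K\theta_l\varphi(Kt-l).
$$

We have $f_\theta(t)=\sqrt K\theta_l$ when $|Kt-l|\le1/4$. This and Jensen's inequality give

$$
\frac1{16}\sum_{l=1}^K(\theta_l-\theta_{l-1})^2\le|f_\theta|_*^2\le\|f_\theta\|_2^2\le\|\theta\|^2. \tag{12}
$$

**Lemma 4.** *Take $k\le K/(64m^2)$ subjects with independent uniform visit times. There is an event $\mathcal E$, determined by the times and of probability at least $14/15$, with the following property. For any array $|z_{ij}|\le1$, the equations*

$$
f_{\dot\theta}(t_{ij})+\dot u_i=z_{ij},\qquad i\le k,\ j\le m,
$$

*have a solution on $\mathcal E$ such that*

$$
\mathbb E\,1_{\mathcal E}\Big\{\|\dot u\|^2+K\|\dot\theta\|^2+K^{3/2}\sum_l|\dot\theta_l|^3\Big\}\le Ck.
$$

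*Proof.* Call two visits *linked* if their times differ by at most $2/K$, and call the connected components *clusters*. Form a bipartite multigraph on subjects and clusters, with one edge for each visit. Let $\mathcal E$ be the event that it has no cycle, counting double edges as cycles.

A *chain* is a sequence of distinct visits built in steps. Each step follows a link and may then move to another visit of the subject just reached. There are at most $km^2$ choices for a step. The $l$ links of a prescribed chain with $l$ steps form disjoint paths, so they all occur with probability at most $(4/K)^l$. The expected number of such chains from a given visit is at most $(4m^2k/K)^l\le16^{-l}$.

Given a cycle in the multigraph, join its two visits in each cluster by a simple path of links. This produces a closed chain whose last move, made within a subject, returns to the starting visit. The starting visit is determined by the last step, and the links again form disjoint paths. Hence $\mathbb P(\mathcal E^c)\le\sum_{l\ge1}16^{-l}=1/15$.

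Let $\ell_i$ be the greatest distance from subject $i$ within its component of the multigraph. If $\ell_i\ge2l$, a chain with $l$ steps starts at one of its visits. Thus $\mathbb P(\ell_i\ge2l)\le m16^{-l}$.

On $\mathcal E$, root each tree at a subject and give the root the value zero. Moving outward, assign values so that the two ends of edge $(i,j)$ sum to $z_{ij}$. The values at subject $i$ and at its adjacent clusters are at most $\ell_i+1$ in absolute value.

Let $\dot u_i$ be the value at subject $i$. The support of each bump $\varphi(K\cdot-l)$ contains visits from at most one cluster. Let $\sqrt K\dot\theta_l$ be the value of that cluster, or zero if there is none. The equations hold because the bumps sum to one. Each visit meets at most two bumps, so the expression in braces is at most $C\sum_i(\ell_i+1)^3$. Its mean is at most $Ck$. ∎

### S.4. Proof of Theorem 2

*Prior and marks.* For small constants $a$ and $c_0$, put

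$$
\tau=\tau_a,\quad \pi=\pi(\tau),\quad N=n\pi,\quad K=\lceil(n_a^*)^{1/(2r+1)}\rceil,\quad \epsilon=c_0(n_a^*)^{-1/2}.
$$

Let $f=f_\theta$, and let all $\beta_v/\epsilon$ and $\theta_l/\epsilon$ be independent with density $\rho(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density has finite Fisher information. We have $\|\beta\|_1\le p\epsilon\le Cc_0$ by (3), and $\|f_\theta^{(j)}\|_\infty\le C\epsilon K^{j+1/2}\le Cc_0$ for $j\le r$. So the prior is supported in $\mathcal B\times\mathcal F$.

Mark subject $i$, independently of everything else given $u_i$, with probability $\chi(u_i)=e^{u_i}/(\tau+e^{u_i})$. The number $k$ of marked subjects has mean $N$, so $\mathbb P(k\le8N)\ge7/8$.

Given the marks, the intercepts remain independent. A marked intercept has density $q=f_u\chi/\pi$, whose Fisher information is at most $2I/\pi+2$. An unmarked intercept satisfies

$$
\mathbb E(e^{u_i}\mid\text{unmarked})=\frac{\tau\pi}{1-\pi}\le\frac{2n_a^*}n. \tag{13}
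$$

*An information inequality.* Let $T$ be one of the linear functionals $\beta_v$ or $\theta_l-\theta_{l-1}$. We will construct a direction $(\dot\beta,\dot\theta,\dot u)$ depending only on the marks and the design of the marked subjects. It will have $\dot u_i=0$ for unmarked subjects and the following properties:

- **(a)** $X_{ij}^\top\dot\beta+f_{\dot\theta}(t_{ij})+\dot u_i=0$ at every marked visit.
- **(b)** $T(\dot\beta,\dot\theta)=1$ with probability at least $1/2$, and otherwise the direction is zero.
- **(c)** $\mathbb E(\|\dot\beta\|^2+\|\dot\theta\|^2)\le C$ and $\mathbb E\|\dot u\|^2\le CN$.

We apply the van Trees argument (Gill and Levit, 1995) in this direction. Given the marks and the design, let $\mathcal S$ be the directional derivative of the log joint density of $(\beta,\theta,u,y)$.

By (a), the marked counts contribute nothing to $\mathcal S$. The remaining terms come from the prior, the marked intercepts and the unmarked counts, and they are uncorrelated. The unmarked design is independent of the direction. Hence (12), (13) and (c) give

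$$
\mathbb E\mathcal S^2\le C\epsilon^{-2}+C(I/\pi+1)N+Cn_a^*\le Cn_a^*,
$$

where we used $N/\pi=n\le Cn_a^*$.

Along each line in a nonzero direction of this kind, the joint density is absolutely continuous and compactly supported. For a bounded estimator $\hat T$, integration by parts gives $\mathbb E(\hat T-T)\mathcal S=\mathbb ET(\dot\beta,\dot\theta)\ge1/2$. By Cauchy–Schwarz,

$$
\mathbb E(\hat T-T)^2\ge c/n_a^*. \tag{14}
$$

It remains to construct the directions. Write $\mathbf e_v$ for the $v$th unit vector.

*Case I: $p\le\tau^{1/(2r)}$.* Here $N\le2a\tau^{1/(2r)}$, so $N^{2r+1}\le(2a)^{2r}n_a^*$. For small $a$ this gives $8N\le K/(64m^2)$.

For $T=\beta_v$, take $\dot\beta=\mathbf e_v$ and apply Lemma 4 to the marked subjects with $z_{ij}=-x_{ijv}$. This is possible on $\{k\le8N\}\cap\mathcal E$, which has probability greater than $4/5$.

For $T=\theta_l-\theta_{l-1}$, take $\dot\theta=\mathbf e_l$, $\dot\beta=0$ and $\dot u=0$ when no marked visit lies in the support of the $l$th bump. This fails with probability at most $2mN/K<1/2$.

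*Case II: $p>\tau^{1/(2r)}$.* Here $p\to\infty$ and $N\le2ap$. On $\{k\le8N\}$, the matrix of marked covariates has at most $16map$ rows.

A $k'\times p'$ matrix of independent uniform entries, with $k'\le p'$, has $k'$th singular value at least $\{\sqrt{p'}-C(\sqrt{k'}+z)\}/\sqrt3$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.6.1). For small $a$, the marked matrix with one prescribed column deleted therefore has a right inverse of norm at most $Cp^{-1/2}$, with probability at least $3/4$.

For $T=\beta_v$, set $\dot\beta_v=1$ and use this right inverse to cancel column $v$ with the other columns. For $T=\theta_l-\theta_{l-1}$, set $\dot\theta=\mathbf e_l$ and cancel the vector $(f_{\mathbf e_l}(t_{ij}))$ in the same way. All other components are zero. In both cases the vector being cancelled has mean squared norm at most $mN\le Cp$, so (a)–(c) hold.

*Conclusion.* Project $\hat\beta$ and $\hat f$ onto the support of the prior, which multiplies the squared losses by at most four. Sum (14) over $v$, or over $l$ using (12). The Bayes risks of the projected estimators are at least $cp/n_a^*$ and $cK/n_a^*$. Their losses are bounded by $4p\epsilon^2$ and $4(K+1)\epsilon^2$, which have the same orders. Each loss therefore exceeds a fixed fraction of its order with probability bounded away from zero. ∎

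### S.5. Proof of Theorem 3

The assumptions give $d^2\le nL$, so $d=O(n^{3/5})$ and Lemma 1 applies. The upper bound follows from Theorem 1.

Put $p_0=\lfloor p/s\rfloor$. If $p_0<256$, then $d\asymp s$. The lower bound then follows from Lemma 1 and Theorem 2 applied to the first $s$ covariates.

Otherwise, form $s$ disjoint blocks of $p_0$ coordinates. Independently in each block, set one uniformly chosen coefficient to $h$ and the others to zero. Note that $\log p_0\ge L/2$. If the largest coordinate of $\hat\beta$ in a block is not the active one, that block contributes at least $h^2/2$ to the loss. It thus suffices to find $h$ with $sh^2\asymp d/n^*$ for which every rule misses at least half of the active positions on average.

Keep $\tau,N,K,\epsilon$ and the marks from S.4, and let $c_1$ be a small constant. In both cases below, $\|\beta\|_1^2=s^2h^2\le Cc_1sd/n\le M^2$.

*Case I: $d\le\tau^{1/(2r)}$.* Take $h=c_1\epsilon\sqrt L$ and keep the prior on $\theta$. As before, $8N\le K/(64m^2)$. Fix a block, and condition on the other blocks, the marks and the marked design. Work on $\{k\le8N\}\cap\mathcal E$; all means below are restricted to this event.

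Let $P_v$ be the law of the data when position $v$ is active, and $P_0$ the law when the block is zero. Take $(\dot\theta,\dot u)$ from Lemma 4 with $z_{ij}=-x_{ijv}$, and put $\delta_l=h\dot\theta_l/\epsilon$.

If $\max_l|\delta_l|\le1/4$, obtain $P_v'$ from $P_v$ by conditioning the prior on $|\theta_l/\epsilon|\le1-2|\delta_l|$ for all $l$. Otherwise put $P_v'=P_0$. In either case $\mathrm{TV}(P_v,P_v')\le C\sum_l|\delta_l|^3$. By Lemma 4 this has mean at most $Cc_1^3(L^3/K)^{1/2}\le Cc_1^3$, because $K\ge cn^{1/(2r+1)}$.

To bound $\mathrm{KL}(P_v'\|P_0)$, compare the law of $(\theta-h\dot\theta,\,u-h\dot u,\,\text{data})$ under $P_v'$ with that of $(\theta,u,\text{data})$ under $P_0$. The conditional laws of the marked counts coincide. The chain rule leaves three contributions.

1. *Trend coefficients.* Let $\zeta\sim\rho$ be conditioned on $|\zeta|\le1-2|\delta_l|$. Coordinate $l$ contributes at most
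$$
C|\delta_l|^3+\mathbb E\{\log\rho(\zeta)-\log\rho(\zeta-\delta_l)\}\le C\delta_l^2.
$$
Indeed, the linear Taylor term vanishes by symmetry, and the remainder is at most $C\delta_l^2\,\mathbb E(1-|\zeta|)^{-2}$.

2. *Marked intercepts.* Since $0\le\chi\le1$ and $x\log(x/y)-x+y\ge0$,
$$
\pi\,\mathrm{KL}\{q(\cdot+z)\|q\}\le\mathrm{KL}\{f_u(\cdot+z)\|f_u\}+\int f_u(u)\Big\{\chi(u)-\chi(u+z)+\chi(u)\log\frac{\chi(u)}{\chi(u-z)}\Big\}du.
$$
The terms linear in $z$ inside the integral cancel, and $\chi''$ and $(\log\chi)''$ are bounded by one. With (A.2), the total contribution is at most $Ch^2\|\dot u\|^2/\pi$.

3. *Unmarked counts.* Both parameter values lie in $\mathcal B\times\mathcal F$. By (12) and (13), these counts contribute at most $Ch^2n_a^*(1+\|\dot\theta\|^2)$.

By Lemma 4, the mean divergence is at most $Ch^2(\epsilon^{-2}+n+n_a^*)\le Cc_1^2L$. Fano's inequality bounds the overall probability of finding the active position by

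$$
\frac15+Cc_1^3+\frac{Cc_1^2L+\log2}{\log p_0}<\frac12.
$$

*Case II: $d>\tau^{1/(2r)}$.* By the proof of Lemma 1, this can occur for large $n$ only if $\pi$ has an index $-\kappa<0$. Here $N\asymp d$ and $d/n^*\asymp1/\tau$. Take $f=0$ and $sh^2=c_1/\tau$, and reveal the intercepts.

For one visit, condition on $X$ and $u$. Put $z=X^\top\beta$ and $\sigma^2=e^u\mathbb E_\beta z^2$. Comparison with $\mathrm{Pois}(e^u)$ bounds the mutual information between $\beta$ and the count by $C\sigma^2$.

Alternatively, round $z$ toward zero on the grid $e^{-u/2}\mathbb Z$. The rounded value has entropy at most $\frac12\log(1+\sigma^2)+C$, and the information remaining after it is given is at most $C$. The smaller of the two bounds is at most $C\log(1+\sigma^2)$.

The counts are conditionally independent. By Jensen's inequality in $X$ and Karamata's theorem, the total information is at most

$$
Cn\,\mathbb E\log\Big(1+\frac{c_1e^u}{\tau}\Big)=Cn\int_{\tau/c_1}^\infty\frac{\pi(z)}z\,dz\le Cn\pi(\tau/c_1)\le Cc_1^\kappa sL.
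$$

The blocks are independent, so their separate informations sum to at most this amount. Fano's inequality bounds the average success probability by $(Cc_1^\kappa L+\log2)/\log p_0<1/2$. ∎
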